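\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sphere}{\mathbb S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\diver}{\operatorname{div}}

\title{The Universal Beta Incidence Law:\\
A Proof by the Second-Derivative Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take nonzero vectors \(a_1,\ldots,a_k\in\R^p\), \(p\geq2\), and nonnegative
weights \(w_j\) of total mass one, and put
\[
  g(x)=\sum_j w_j\frac{a_j}{a_j^\top x}.
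\]
Liu showed that the squared cosine of the angle between a uniform unit vector
\(U\) and \(g(U)\) always has the \(\Beta(1/2,(p-1)/2)\) law. We give a short
real-variable proof. For a standard Gaussian vector \(X\), one integration by
parts shows that \(\E\exp\{-\|g(X)\|^2/2\}\), as a function of unnormalized
weights, solves a linear differential equation. The second-derivative test
identifies it as \(\exp(-\sum_jw_j)\), and the Beta law follows by comparison
with a single hyperplane. No complex analysis, Cauchy identity, or random
plane is needed. The Pillai--Meng theorem, the input to one of the earlier
proofs, becomes a corollary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A finite family of nonzero vectors \(a_j\in\R^p\), \(p\geq2\), and a
probability vector \(w\) determine the field
\(g_w(x)=\sum_jw_ja_j/(a_j^\top x)\). The universal Beta incidence law of Liu
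\cite[Theorem~2.1]{liu} states that, for \(U\) uniform on \(\sphere^{p-1}\),
\begin{equation}
  \left\{\frac{U^\top g_w(U)}{\|g_w(U)\|}\right\}^2
  \sim\Beta\!\left(\frac12,\frac{p-1}{2}\right).
  \label{eq:intro}
\end{equation}
For the single vector \(e_1\), the left side is \(U_1^2\). The content of the
law is that every weighted arrangement gives the same distribution as this
one.

Two proofs appear in \cite{liu}. The first combines the boundary theory of
inner functions, a disintegration of Haar measure over two-planes, and a
Mellin calculation. The second starts from the theorem of Pillai and Meng on
ratios of correlated Gaussians \cite{pillai-meng}. Both introduce a second
random vector in order to extract a uniform phase. Both then rely on the fact
that a convex combination of shifted tangents of that phase is Cauchy
\cite{pitman-williams}.

We use one Gaussian vector and let the weights vary instead. For
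\(X\sim N(0,I_p)\) and \(w\in[0,\infty)^k\), consider
\(\Psi(w)=\E\exp\{-\|g_w(X)\|^2/2\}\). The proof has three steps.

\begin{enumerate}[label=\textup{(\roman*)}]
\item Gaussian integration by parts gives
  \[
    \sum_{j:w_j>0}w_j\frac{\partial^2\Psi}{\partial w_j^2}
    =\Bigl(\sum_jw_j\Bigr)\Psi .
  \]
\item The function \(\exp(-\sum_jw_j)\) solves the same equation. The
  difference of the two solutions can have neither a positive maximum nor a
  negative minimum, and so it vanishes.
\item For probability vectors \(w\), the law of \(\|g_w(X)\|\) is therefore
  the same as for one hyperplane. Cancelling the moments of \(\|X\|\) gives
  \eqref{eq:intro}.
\end{enumerate}

Beyond calculus and dominated convergence, we use only the polar
decomposition of \(X\) and the uniqueness theorems for Laplace transforms and
for moments on \([0,1]\). Repeated and linearly dependent vectors need no
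separate treatment.

The contribution is the argument in (i) and (ii), of which we know no earlier
appearance for general arrangements. The distributional statements are known,
and the tools are classical: Gaussian integration by parts \cite{stein} and
the simplest form of the maximum principle \cite{protter-weinberger}.
Step~(iii) is the reduction in \cite[Section~5.2]{liu}, with integer moments
in place of Mellin transforms.

Section~\ref{sec:field} fixes notation and states the theorem. The complete
proof is in Sections~\ref{sec:equation} and~\ref{sec:sphere}.
Section~\ref{sec:consequences} deduces the version for probability measures
under reciprocal integrability, as well as the Pillai--Meng theorem.

\section{The reciprocal field}
\label{sec:field}

\subsection{Arrangements with unnormalized weights}

Fix \(a_1,\ldots,a_k\in\R^p\setminus\{0\}\). The open cone
\[
  \Omega:=\{x\in\R^p:a_j^\top x\neq0\text{ for every }j\}
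\]
has full measure. The signs of the numbers \(a_j^\top x\) divide it into
finitely many \emph{chambers}. For \(x\in\Omega\) and \(w\in[0,\infty)^k\),
write
\[
  b_j(x):=\frac{a_j}{a_j^\top x},
  \qquad
  g_w(x):=\sum_{j=1}^kw_jb_j(x),
  \qquad
  s(w):=\sum_{j=1}^kw_j .
\]
Since \(x^\top b_j(x)=1\), we have
\begin{equation}
  x^\top g_w(x)=s(w),
  \qquad\text{and hence}\qquad
  \|g_w(x)\|\geq\frac{s(w)}{\|x\|}.
  \label{eq:euler}
\end{equation}

\subsection{The Beta law}

When \(s(w)=1\) and \(u\in\Omega\) is a unit vector, \eqref{eq:euler} shows
that the squared cosine of the angle between \(u\) and \(g_w(u)\) is
\[
  H_w(u):=\left\{\frac{u^\top g_w(u)}{\|g_w(u)\|}\right\}^2
  =\frac1{\|g_w(u)\|^2}\in(0,1].
\]

\begin{theorem}[Liu's incidence law]
\label{thm:beta}
Suppose that \(p\geq2\) and that \(U\) is uniform on \(\sphere^{p-1}\). For
all nonzero \(a_1,\ldots,a_k\in\R^p\) and all \(w\in[0,\infty)^k\) with
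\(s(w)=1\),
\[
  H_w(U)\sim\Beta\!\left(\frac12,\frac{p-1}{2}\right).
\]
\end{theorem}

\section{The Gaussian identity}
\label{sec:gaussian}

In this section \(p\geq1\) is arbitrary. With \(X\sim N(0,I_p)\), define
\[
  F_w(x):=e^{-\|g_w(x)\|^2/2},
  \qquad
  \Psi(w):=\E F_w(X),
  \qquad w\in[0,\infty)^k.
\]
Our aim is the formula \(\Psi(w)=e^{-s(w)}\).

\subsection{Historical background}

For \(k=1\), this is the classical integral of
\(\exp\{-(x^2+w^2/x^2)/2\}\). One textbook evaluation derives a differential
equation in \(w\), and our argument extends that idea to several parameters.
For general \(k\), the formula is equivalent to a chi-square law for Wald
statistics of monomials. Drton and Xiao proved this law for \(k=2\) and
conjectured it for all \(k\) \cite{drton-xiao}. Pillai and Meng
\cite{pillai-meng} deduced the conjecture from the shifted-tangent identity,
which Pitman and Williams had obtained by residues \cite{pitman-williams}.
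The extensions in \cite{pillai,liu-wang} rest on the same identity.

A different line of work also yields the formula. If \(\varphi\) is the
density of \(X\), then \eqref{eq:euler} gives
\(e^{s(w)}\Psi(w)=\int\varphi(x-g_w(x))\dd x\). It therefore suffices to know
that \(x\mapsto x-g_w(x)\) preserves Lebesgue measure. This follows from the
Jacobian identity of Aomoto and Forrester \cite{aomoto-forrester}, a
generalization of Boole's identity that they proved with multidimensional
residues. In their proof of the strong Gaussian product inequality, Ouimet and
Greaves \cite[Section~2]{ouimet-greaves} obtain the Jacobian identity for
linearly independent vectors by real methods. They invert the map on each
chamber by convex minimization and assemble the inverse branches into a
\(2^k\times2^k\) orthogonal matrix. They also carry out the Gaussian change
of variables; see further \cite[Section~4.1]{martinez-ortega}.

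None of these results is used below. In particular, we do not invert a map or
compute a determinant.

\subsection{An equation in the weights}
\label{sec:equation}

One estimate justifies all the calculus that follows.

\begin{lemma}[Poles do not cancel]
\label{lem:poles}
There is a constant \(C\), depending only on \(a_1,\ldots,a_k\), such that
\(w_j\|b_j(x)\|\leq C\|g_w(x)\|\) for all \(j\), \(x\in\Omega\), and
\(w\in[0,\infty)^k\).
\end{lemma}

\begin{proof}
Choose one unit vector \(v\) in each chamber. For \(x\) in the chamber of
\(v\), every number \(v^\top b_i(x)=a_i^\top v/a_i^\top x\) is positive, so
\[
  \|g_w(x)\|\geq v^\top g_w(x)\geq w_j\,v^\top b_j(x)
  =\frac{|a_j^\top v|}{\|a_j\|}\,w_j\|b_j(x)\|.
\]
Take \(C\) to be the largest of the finitely many ratios
\(\|a_j\|/|a_j^\top v|\).
\end{proof}

We write \(\partial_j=\partial/\partial w_j\). The derivative matrix \(D\)
and the divergence are taken in \(x\).

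\begin{lemma}[The weight equation]
\label{lem:equation}
At every nonzero \(w\in[0,\infty)^k\), the derivatives \(\partial_j^2\Psi(w)\)
with \(w_j>0\) exist, and
\begin{equation}
  \sum_{j:w_j>0}w_j\,\partial_j^2\Psi(w)=s(w)\Psi(w).
  \label{eq:weight}
\end{equation}
\end{lemma}

\begin{proof}
After deleting the vectors of weight zero, we may assume that
\(w\in(\delta,\infty)^k\) for some \(\delta>0\). Abbreviate \(g=g_w\) and
\(F=F_w\). From \(\partial_jg=b_j\) and \(Db_j=-b_jb_j^\top\) we get
\begin{gather*}
  \partial_jF=-(b_j^\top g)F,
  \qquad
  \partial_j^2F=\{(b_j^\top g)^2-\|b_j\|^2\}F,\\
  D(Fg)=F\,(I-gg^\top)\,Dg=F\,(gg^\top-I)\sum_jw_jb_jb_j^\top .
\end{gather*}
Taking the trace of the last matrix gives the key identity
\begin{equation}
  \diver(Fg)=\sum_jw_j\,\partial_j^2F
  \qquad\text{on }\Omega.
  \label{eq:key}
\end{equation}
Differentiation under the expectation, Gaussian integration by parts, and
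\eqref{eq:euler} now give, in turn,
\begin{equation}
  \sum_jw_j\,\partial_j^2\Psi(w)
  =\E\{\diver(Fg)(X)\}
  =\E\{F(X)\,X^\top g(X)\}
  =s(w)\Psi(w).
  \label{eq:chain}
\end{equation}

It remains to justify the first two equalities. Lemma~\ref{lem:poles} gives
\(w_j\|b_j\|\leq C\|g\|\) and \(\|b_j\|\leq C\|g\|/\delta\). Thus each of
\(\partial_jF\), \(\partial_j^2F\), \(Fg\), and \(D(Fg)\) has norm at most a
constant times \((1+\|g\|)^4e^{-\|g\|^2/2}\), and so is bounded on
\(\Omega\times(\delta,\infty)^k\). This permits the differentiation.

As \(x\) approaches a point outside \(\Omega\), some \(\|b_j(x)\|\) tends to
infinity. Hence so does \(\|g(x)\|\), and \(Fg\) tends to zero. Extending
\(Fg\) by zero therefore gives a bounded continuous field \(h\) on \(\R^p\).
Almost every line parallel to the \(i\)th axis meets the hyperplanes in at
most \(k\) points, and \(h_i\) is smooth with bounded derivative off those
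points. Integration by parts on such a line produces no boundary terms, so
\(\E\{(\partial h_i/\partial x_i)(X)\}=\E\{X_ih_i(X)\}\). Summing over \(i\)
gives the second equality in \eqref{eq:chain}.
\end{proof}

\begin{proposition}[Gaussian identity]
\label{prop:gaussian}
For every \(w\in[0,\infty)^k\), we have \(\Psi(w)=e^{-s(w)}\).
\end{proposition}

\begin{proof}
Put \(\rho(w):=\Psi(w)-e^{-s(w)}\), so that \(\rho(0)=0\). By
\eqref{eq:euler},
\[
  0\leq F_w(X)\leq\exp\{-s(w)^2/(2\|X\|^2)\}\leq1 .
\]
Bounded convergence shows that \(\rho\) is continuous on \([0,\infty)^k\) and
tends to zero at infinity. If \(\rho\) is positive somewhere, it therefore
attains a positive maximum at some \(w\neq0\). At that point
\(\partial_j^2\rho(w)\leq0\) whenever \(w_j>0\). But \(e^{-s(w)}\) also
satisfies \eqref{eq:weight}, so
\[
  0\geq\sum_{j:w_j>0}w_j\,\partial_j^2\rho(w)=s(w)\rho(w)>0,
\]
a contradiction. The same argument applies to \(-\rho\).
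\end{proof}

\section{Passage to the sphere}
\label{sec:sphere}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Let \(s(w)=1\). Proposition~\ref{prop:gaussian}, applied to \(tw\), gives
\[
  \E e^{-t^2\|g_w(X)\|^2/2}=e^{-t},\qquad t\geq0.
\]
By uniqueness of Laplace transforms, \(\|g_w(X)\|^2\) has the same law for
every arrangement and every probability vector. For the single vector \(e_1\)
it equals \(X_1^{-2}\). Hence \(\|g_w(X)\|^{-2}\overset d=X_1^2\).

Write \(X=RU\), where \(R=\|X\|\) is independent of the uniform direction
\(U\). Since \(g_w(RU)=g_w(U)/R\), we have shown that
\[
  R^2H_w(U)\overset d=R^2U_1^2 .
\]
Take \(n\)th moments and divide by \(\E R^{2n}\in(0,\infty)\). The variables
\(H_w(U)\) and \(U_1^2\) have the same moments and take values in \([0,1]\),
so they have the same law. Finally,
\(U_1^2=X_1^2/(X_1^2+\cdots+X_p^2)\sim\Beta(1/2,(p-1)/2)\).
\end{proof}

\section{Measure arrangements and Gaussian ratios}
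\label{sec:consequences}

\subsection{Probability measures on the sphere}

The extension to infinite arrangements \cite[Theorem~7.1]{liu} needs only the
finite law. We include Liu's sampling argument so that this form of the
theorem is also fully proved here.

\begin{corollary}[Incidence law for measures]
\label{cor:measure}
Suppose that \(p\geq2\), that \(U\) is uniform on \(\sphere^{p-1}\), and that
\(\mu\) is a Borel probability measure on \(\sphere^{p-1}\) with
\(\int|a^\top U|^{-1}\mu(\mathrm da)<\infty\) almost surely. Put
\(g_\mu(U):=\int a\,(a^\top U)^{-1}\mu(\mathrm da)\). Then
\(U^\top g_\mu(U)=1\) almost surely, and
\[
  \|g_\mu(U)\|^{-2}\sim\Beta\!\left(\frac12,\frac{p-1}{2}\right).
\]
\end{corollary}

\begin{proof}
The first assertion follows by moving \(U^\top\) inside the integral; in
particular, \(g_\mu(U)\neq0\). Draw \(A_1,A_2,\ldots\) from \(\mu\),
independently of one another and of \(U\), and set
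\(G_n:=n^{-1}\sum_{j\leq n}A_j/(A_j^\top U)\). Conditioning on the \(A_j\),
Theorem~\ref{thm:beta} shows that \(\|G_n\|^{-2}\) has the stated Beta law for
every \(n\). Conditioning instead on \(U\), the strong law of large numbers
gives \(G_n\to g_\mu(U)\) almost surely. The limit \(\|g_\mu(U)\|^{-2}\)
therefore has the same Beta law.
\end{proof}

\subsection{The Pillai--Meng theorem}

\begin{corollary}[Pillai--Meng \cite{pillai-meng}]
\label{cor:pm}
Let \(\xi\) and \(\eta\) be independent \(N(0,\Sigma)\) vectors in \(\R^k\),
where \(\Sigma\) is positive semidefinite with positive diagonal. For every
probability vector \(w\), the sum \(\sum_jw_j\eta_j/\xi_j\) is standard
Cauchy.
\end{corollary}

\begin{proof}
Factor \(\Sigma=A^\top A\); the columns \(a_j\) of \(A\) are nonzero. We may
take \(\xi=A^\top X\) and \(\eta=A^\top Y\) with \(X,Y\) independent standard
Gaussian vectors. The sum is then \(Y^\top g_w(X)\), and integrating first in
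\(Y\) gives
\[
  \E e^{itY^\top g_w(X)}=\Psi(|t|w)=e^{-|t|},\qquad t\in\R.\qedhere
\]
\end{proof}

\section{Discussion and an open problem}
\label{sec:discussion}

The proof traces universality to two properties of a reciprocal linear form,
\(Db_j=-b_jb_j^\top\) and \(x^\top b_j=1\). The first converts second
derivatives in the weights into a divergence, and the second evaluates the
Gaussian mean of that divergence. The vectors \(a_j\) appear neither in the
resulting equation nor in the conditions at zero and infinity that select its
solution. Nonnegativity of the weights prevents cancellation of poles and
supplies the sign in the second-derivative test.

The argument determines the law of \(\|g_w(U)\|\). It does not reprove the
plane-conditional Cauchy laws, the converse theorems, or the integrability
criteria of \cite{liu}.

One question suggests itself. The central estimate of
\cite{ouimet-greaves} says that deleting the cross terms from
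\(\|g_w\|^2\) cannot decrease \(\Psi\):
\[
  \E\exp\Bigl\{-\frac12\sum_jw_j^2\|b_j(X)\|^2\Bigr\}\geq e^{-s(w)},
  \qquad w\in[0,\infty)^k.
\]
We do not know whether this inequality also follows from a maximum principle
in the weights.

\end{document}
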